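\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{thmgap}{Margulis--Sullivan theorem}
\newtheorem*{thmunit}{Unit equation theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterex}{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\size}{size}

\title{Symmetry Determines Integrated Gradients on Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
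  We find all attribution methods for Lipschitz models with a
  continuum of features that are linear, complete, positive, and
  symmetric under relabeling and subdivision of features.  They are
  the limits of averages of gradients integrated along the straight
  line, displaced by a vanishing Cauchy noise.  In particular, all of
  them equal Integrated Gradients whenever the model is differentiable
  at almost every point of the line.  We also show that uniqueness
  fails if either the continuum or the subdivisions are removed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Integrated Gradients}

An attribution method divides the change in the output of a model $F$,
between a baseline and an input, among the features.  As usual we
choose the origin and unit of each feature so that the baseline is $0$
and the input is $\one=(1,\dots,1)$.  Integrated Gradients (IG)
\cite{sty} then gives to a set $S$ of features the amount
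\begin{equation}\label{e:ig}
  \mathrm{IG}\,F(S)=\int_0^1 D_SF(t\one)\,dt \,,
\end{equation}
where $D_SF$ is the derivative of $F$ in the direction of the
indicator of $S$.

The case for this formula rests on the idea that natural requirements
leave no other choice.  We consider the following ones.

\begin{itemize}
\item \emph{Linearity.} The attributions depend linearly on the model.
\item \emph{Completeness.} Their total is $F(\one)-F(0)$.
\item \emph{Positivity.} A nondecreasing model has nonnegative
  attributions.
\item \emph{Symmetry.} They are unaffected by relabeling the features,
  or by subdividing a feature into parts that play the same role.
\end{itemize}

We do not fix a resolution.  An input is a function on a continuum of
features, as an image is before it is cut into pixels.  A model has a
first layer that takes finitely many weighted integrals of the input,
followed by an arbitrary Lipschitz function.  An ordinary network with
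$n$ inputs is the case where the first layer averages over $n$
disjoint pixels.

\subsection{IG Uniqueness}

\subsubsection{Earlier Results}

Lerma and Lucas \cite{ll} proved that IG is complete and preserves
symmetry for every Lipschitz function that is differentiable at almost
every point of the path.  They also refuted the claim of \cite{sty}
that IG is the only path method preserving symmetry.  This leaves the
question of what, if anything, singles out IG on their class of
functions.

The uniqueness theorems that we know of require more regularity.  The
classical ones apply to continuously differentiable functions, with a
continuum of players \cite{as} or finitely many goods
\cite{bh,mt,young}.  Lundstrom and Razaviyayn \cite{lr} treat networks
made of analytic and ReLU layers, at the inputs where IG is defined.

For nondifferentiable games, Mertens \cite{mertens} discovered that a
symmetric value is obtained by perturbing the diagonal with Cauchy
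noise.  Haimanko \cite{haim1,haim2} and Edhan \cite{edhan2}
characterized this value on piecewise linear functions and on classes
of convex or concave ones.  Neyman \cite{neyman} combined Cauchy
smoothing with a Banach limit to obtain values for vector measure
games of bounded variation.  Edhan \cite{edhan1} compared the two
constructions, answering a question of Neyman, as a step towards a
characterization of the values of norm one of these games.

The gradient of a general Lipschitz function can oscillate at all
small scales near the line, even if the function is differentiable
everywhere.  A method might then read the gradient only on a set of
very small measure.  Excluding this is the main difficulty.

\subsubsection{Our Results}

Theorem~\ref{t:main} describes \emph{all} methods with the four
properties on \emph{all} Lipschitz models, and gives the exact range
of attributions allowed for each model.  We do not assume that the
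method integrates along paths.  By Corollary~\ref{c:ig}, every such
method equals IG under precisely the hypotheses used in \cite{ll}.

The setting cannot be weakened in either of the two obvious ways.
With finitely many features, even arbitrarily many, the same axioms do
not force IG for the differentiable function
$(x_1-x_2)^2\sin\frac{1}{x_1-x_2}$ (Counterexample~\ref{x:finite}).
Nor is IG forced on the continuum if Symmetry is required only for
relabelings, as in \cite{as} (Counterexample~\ref{x:rigid}).

The proof has three parts.  First, de~Finetti's theorem identifies the
method on gradients that do not oscillate too fast.  That invariance
leads to the Cauchy law is Mertens's idea, also used in
\cite{haim1,haim2}.  Second, subdivision lets a rotation group act on
the features, and its spectral gap removes all faster oscillation.
For this we prove a version for Lipschitz functions of the
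Banach--Ruziewicz theorem of Margulis and Sullivan
\cite{margulis,sullivan}; see \cite{gmp,slutsky} for related results
about sets.  Third, Completeness restricts how the size of the noise
can vary along the line.

\section{Main Results}

Let $\Omega=[0,1]$, and let $\NA$ be the space of finite signed
nonatomic Borel measures on $\Omega$, with the total variation norm.
The word \emph{probability}, applied to a measure on $\Omega$, always
refers to an element of $\NA$.  An input is a bounded Borel function
$x$ on $\Omega$, and $x(\mu)=\int x\,d\mu$.

\begin{definition}
  A \emph{model} is a function
  $F(x)=f(x(\mu_1),\dots,x(\mu_m))$, written $F=f\circ\mu$, with
  $\mu_j\in\NA$ and $f:\R^m\to\R$ Lipschitz.  A \emph{method} $A$
  assigns to each model $F$ a finitely additive real function $AF$ on
  the Borel subsets of $\Omega$.
\end{definition}

\begin{definition}\label{d:adm}
  A method is \emph{admissible} if it has the following properties.
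  \begin{itemize}
  \item \emph{Linearity.} The map $F\mapsto AF$ is linear.
  \item \emph{Completeness.} $AF(\Omega)=F(\one)-F(0)$.
  \item \emph{Positivity.} If $F(x)\le F(x')$ whenever $x\le x'$, then
    $AF\ge0$.
  \item \emph{Symmetry.} Let $\theta:\Omega\to\Omega$ be a Borel map
    that carries a probability $\lambda'$ to a probability $\lambda$.
    If $\mu_j=a_j\lambda$ and $\mu_j'=(a_j\circ\theta)\lambda'$, then
    $A(f\circ\mu')(\theta^{-1}S)=A(f\circ\mu)(S)$.
  \end{itemize}
\end{definition}

A bijective $\theta$ is a relabeling.  A general $\theta$ subdivides
each feature $s$ into the features in $\theta^{-1}(s)$.  Any two
standard Borel spaces with nonatomic probabilities are isomorphic
\cite[Theorem~17.41]{kechris}.  So we may replace $\Omega$ by any
uncountable standard Borel space.  Also, any two lists of mutually
singular probabilities of the same finite length differ by a
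relabeling.

Let $E\subset\NA$ be a finite-dimensional space containing the
$\mu_j$.  Each input defines an element of $E^*$, and all elements
arise in this way, so $F$ is a Lipschitz function on $E^*$.  A basis
$\mu_1,\dots,\mu_m$ of $E$ identifies $E^*$ with Euclidean $\R^m$.  By
Rademacher's theorem,
\[
  DF(x)=\sum_j\partial_jF(x)\,\mu_j \in E \,,
  \qquad D_SF(x)=DF(x)(S)
\]
are defined for almost every $x\in E^*$.  They do not depend on the
basis, and are unchanged if $E$ is enlarged.  Let $\cA$ be the union
of the spaces $L^\infty(E^*)$, where a function is identified with its
pullback when $E$ is enlarged.

\begin{definition}
  The \emph{Cauchy noise} on $E$ is the random vector $\xi\in E^*$
  with $\E\,e^{i\xi(\mu)}=e^{-\|\mu\|}$ for $\mu\in E$.  For
  $g\in\cA$ and $z=(t,\varepsilon)$ in the half-plane
  $\HH=\R\times(0,\infty)$, put
  \[
    g_z(u)=g(t\one+\varepsilon u) \,,\qquad Pg(z)=\E\,g_z(\xi) \,.
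  \]
\end{definition}

For the existence of $\xi$ see \cite[Chapter~3]{st}.  Its laws for
different $E$ are compatible, and its values on mutually singular
probabilities are independent standard Cauchy variables.  It has a
density, because its characteristic function is integrable.

We identify $\HH$ with the group of maps
$u\mapsto t\one+\varepsilon u$ and give it the hyperbolic metric,
which is left invariant.  Translations and dilations are continuous in
$L^1$, so every $Pg$ is bounded and uniformly continuous on $\HH$.

\begin{definition}
  A \emph{profile} is a positive step function $e$ on $(0,1)$.  If its
  successive values are $e_1,\dots,e_k$, put
  $\Var e=e_1+\sum_{i<k}|e_{i+1}-e_i|+e_k$.  The associated method is
  \[
    A^eF(S)=\int_0^1\E\,D_SF\bigl(t\one+e(t)\xi\bigr)\,dt \,.
  \]
\end{definition}

Our goal is to show that the admissible methods are the limits of
averages of the $A^e$ as $\Var e\to0$.  Until Theorem~\ref{t:main},
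$A$ is a fixed admissible method.  We begin by writing it as a
finitely additive average of gradients.

\begin{lem}\label{l:mean}
  There is a bilinear map $(\nu,g)\mapsto M_\nu(g)$ on $\NA\times\cA$
  such that $M_\nu(1)=\nu(\Omega)$, $M_\nu(g)\ge0$ for $\nu,g\ge0$,
  and
  \begin{equation}\label{e:mean}
    AF(S)=\sum_jM_{\mu_j|_S}(\partial_jF) \,.
  \end{equation}
\end{lem}
\begin{proof}
  Let $\lambda$ be a probability.  The attribution of the model
  $x(\lambda)$ is nonnegative and has total one.  By Symmetry it is
  equal on sets of the same $\lambda$-measure in $(0,1)$.  Hence it is
  $\lambda$.  By Linearity, the attribution of $x(\nu)$ is $\nu$ for
  every $\nu\in\NA$.

  Suppose that $DF|_S\ge0$ almost everywhere, and let
  $\lambda=\sum|\mu_j|$.  For large $c$ the model
  $F+c\,x(\lambda|_{S^c})$ has nonnegative derivative, so it is
  nondecreasing.  Therefore $AF(S)\ge0$.

  Order $\cA\otimes\NA$ as a space of measure-valued functions.  Any
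  finite sum $\sum_kDF_k|_{S_k}$ can be rewritten with disjoint $S_k$.
  So $\sum_kDF_k|_{S_k}\mapsto\sum_kAF_k(S_k)$ is a well defined
  positive functional on a subspace.  This subspace contains the
  constants $1\otimes\nu$, which majorize every element.  By the
  M.~Riesz extension theorem the functional has a positive extension.
  Let $M_\nu(g)$ be its value at $g\otimes\nu$.
\end{proof}

The extension need not be symmetric, so any invariance of $M$ must be
obtained from actual models.

We use probabilistic language for $M_\nu$ when $\nu$ is a probability.
A measurable map $X$ from some $E^*$ to a compact metric space has a
\emph{law}: the Borel probability measure that represents
$\psi\mapsto M_\nu(\psi\circ X)$ on continuous functions.  We may also
allow components in $\R^k$ that are \emph{tight}, meaning that
$M_\nu(|X|>R)\to0$ as $R\to\infty$.  As in the portmanteau theorem,
the law of an open set $O$ is at most $M_\nu(X\in O)$.  The
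representation also holds for bounded Borel $\psi$ that are continuous
almost everywhere for the law.

\begin{lem}\label{l:ties}
  Let $\nu_0,\dots,\nu_n$ be mutually singular probabilities,
  $n\ge2$, and write $x_j=x(\nu_j)$.  Let $\Theta$ be the unit vector
  in the direction of $(x_j-x_0)_{j=1}^n$.  Its law $\pi_n$ under
  $M_{\nu_0}$ does not depend on the $\nu_j$, and
  $\pi_n(\Theta_i=\Theta_j)=0$ for $i\ne j$.
\end{lem}
\begin{proof}
  Partition $\Omega$ into sets $S_j$ carrying the $\nu_j$.  Let $\psi$
  be smooth on the sphere and constant near each of the two points
  $\pm(1,\dots,1)/\sqrt n$.  Put
  \[
    F=\int_{x_1}^{x_0}\psi\bigl(\Theta(s,x_1,\dots,x_n)\bigr)\,ds \,.
  \]
  Let $r=\max_{i,j\ge1}|x_i-x_j|$.  The derivatives of the integrand
  are $O(1/r)$, and vanish unless $|s-x_1|=O(r)$.  Thus $F$ is
  Lipschitz.  By (\ref{e:mean}), $M_{\nu_0}(\psi(\Theta))=AF(S_0)$,
  which by Symmetry does not depend on the measures.  Such $\psi$ are
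  uniformly dense, so the first claim follows.  In particular $\pi_n$
  is exchangeable.

  Put $a(n,k)=\pi_n(\Theta_1=\dots=\Theta_k)$ for $2\le k\le n$.  By
  Symmetry and Completeness, the models $\max_jx_j$ and $\min_jx_j$
  give $1/(n+1)$ to $S_0$.  This is the $M_{\nu_0}$-probability that
  $x_0$ is the largest, or the smallest, of the $x_j$.  Hence
  $a(n,n)\le2/(n+1)$.

  Now take $\nu_0,\dots,\nu_{n+1}$ and merge $\nu_k,\nu_{k+1}$ into
  $c\nu_k+(1-c)\nu_{k+1}$.  For all but countably many $c\in(0,1)$,
  \[
    \pi_{n+1}\bigl(\Theta_k\ne\Theta_{k+1},\
    c\Theta_k+(1-c)\Theta_{k+1}\in\{0,\Theta_1\}\bigr)=0 \,,
  \]
  since each point belongs to at most two of these events.  For such
  $c$ the merged vector is almost surely nonzero, so its direction has
  law $\pi_n$, and $a(n,k)=a(n+1,k+1)$.

  Finally, exchangeability gives $a(n,k)-a(n,k+1)\le1/(k+1)$, because
  at most one of $k+1$ coordinates can be the only one that differs
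  from the rest.  Therefore
  \[
    a(n,2)=a(n+j,2+j)\le\frac{2}{n+j+1}+\frac{n-2}{j+3} \,,
  \]
  and we let $j\to\infty$.
\end{proof}

\begin{definition}
  A function $g\in L^\infty(E^*)$ is \emph{tame} if the functions
  $g_z$, $z\in\HH$, are equicontinuous at each point of an open set
  $O\subset E^*$ of full measure that is invariant under $\HH$.
\end{definition}

Tame functions form a subspace of $\cA$.  On this subspace, $M$ is an
average of Cauchy expectations.

\begin{prop}\label{p:tame}
  There is a linear functional $\mm$ on the bounded functions on
  $\HH$, with $\mm(h)\le\sup h$, such that
  $M_\nu(g)=\nu(\Omega)\,\mm(Pg)$ for all $\nu\in\NA$ and all tame $g$.
\end{prop}
\begin{proof}
  Take mutually singular probabilities $\alpha,\beta$, and define
  $\zeta\in\HH$ and a normalized input $U$ by
  \[
    \zeta=(t,\varepsilon)=\bigl(x(\alpha),|x(\beta)-x(\alpha)|\bigr)\,,
    \qquad x=t\one+\varepsilon U \,.
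  \]
  Fix a uniformly continuous map from $\HH$ to a compact metric space,
  and let $W$ be its value at $\zeta$.

  \emph{Step 1: invariance.}  Let $\alpha,\beta,\nu_0,\dots,\nu_k$ be
  mutually singular probabilities, and $Y_j=U(\nu_j)$.  By
  Lemma~\ref{l:ties}, under $M_{\nu_0}$ the $Y_j$ are tight and almost
  surely distinct.  We claim that the law of $(W,Y_0,\dots,Y_k)$ does
  not depend on any of these measures.

  Let $h$ be bounded and Lipschitz on $\HH$, and let $\chi,\chi_0$ be
  smooth with compact support.  The function
  \[
    F=\varepsilon\,h(\zeta)\,\chi(Y_1,\dots,Y_k)\int_0^{Y_0}\chi_0(s)\,ds
  \]
  is Lipschitz, because $\varepsilon|\nabla h|=O(1)$ and
  $\varepsilon|\nabla Y_j|=O(1+|Y_j|)$.  Its derivative with respect
  to $x(\nu_0)$ is $h\chi\chi_0$.  So $M_{\nu_0}(h\chi\chi_0)$ is an
  attribution, and is independent of the measures.  Bounded uniformly
  continuous functions are uniform limits of bounded Lipschitz ones,
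  and the claim follows.

  \emph{Step 2: the Cauchy law.}  These laws are consistent.  They
  define a random sequence $(W,Y_1,Y_2,\dots)$ that is exchangeable in
  the $Y_j$.  By de~Finetti's theorem the $Y_j$ have a limiting
  empirical distribution $\rho$, and given $(W,\rho)$ they are
  independent with law $\rho$.

  Replacing $\nu_1,\dots,\nu_k$ by their average does not change the
  law of the sequence, and does not change $\rho$.  So, almost surely,
  the average of $k$ independent samples from $\rho$ has law $\rho$,
  for every $k$.  Thus $\hat\rho(kv)=\hat\rho(v)^k$, which gives
  $\hat\rho(v)=e^{i\tau v-\sigma|v|}$ for random $\tau$ and $\sigma$.
  Since $Y_1\ne Y_2$, we have $\sigma>0$.  Using the Jordan
  decomposition of $\mu$, we obtain
  \begin{equation}\label{e:char}
    M_\lambda\bigl(\psi(W)e^{iU(\mu)}\bigr)
    =\E\bigl[\psi(W)e^{i\tau\mu(\Omega)-\sigma\|\mu\|}\bigr]
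  \end{equation}
  for continuous $\psi$, whenever $\lambda$ is a probability and
  $\alpha,\beta,\lambda,\mu$ are mutually singular.

  \emph{Step 3: overlapping measures.}  Keep $\alpha,\beta,\lambda$
  mutually singular, but suppose now that $|\mu|\le c\lambda$.
  Partition $\Omega$ into sets $S_1,\dots,S_N$ of $\lambda$-measure
  $1/N$.  Define probabilities $\lambda_k,\lambda_k'$ by
  \[
    \lambda_k=N\lambda|_{S_k} \,,\qquad
    c_k\lambda_k'=N(\mu+2c\lambda)|_{S_k} \,.
  \]
  Then $c\le c_k\le3c$, $\lambda_k\le3\lambda_k'$, and
  \[
    U(\mu|_{S_k})=\frac{c_kU(\lambda_k')-2c\,U(\lambda_k)}{N} \,.
  \]
  By Step~1 the law of $U(\nu_0)$ under $M_{\nu_0}$ is always the
  same.  Also $M_{\lambda_k}\le3M_{\lambda_k'}$ on nonnegative
  functions.  So the numerator is tight under $M_{\lambda_k}$,
  uniformly in $k$ and $N$.

  Steps 1 and 2 apply to $\mu|_{S_k^c}$ under $M_{\lambda_k}$, and
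  $M_\lambda=\frac1N\sum_kM_{\lambda_k}$.  It follows that $U(\mu)$ is
  tight under $M_\lambda$ and, letting $N\to\infty$, that
  (\ref{e:char}) still holds.

  \emph{Step 4: conclusion.}  Let $g$ be tame on $E^*$.  Let $\lambda$
  be a probability with respect to which all members of $E$ have
  bounded densities, and choose $\alpha,\beta$ singular to $\lambda$.
  By the Arzel\`a--Ascoli theorem, the $g_z$ have compact metrizable
  closure $\mathcal K$ in $C(O)$, for locally uniform convergence.
  Equicontinuity and left invariance of the metric show that
  $z\mapsto g_z$ is uniformly continuous.  Take $W=g_\zeta$, so that
  $g(x)=W(U)$.

  By Step~3, the law of $(W,U|_E)$ under $M_\lambda$ is that of
  $(W,\tau\one+\sigma\xi)$, with $\xi$ independent of
  $(W,\tau,\sigma)$.  It is carried by $\mathcal K\times O$, where
  evaluation is continuous.  Hence
  \[
    M_\lambda(g)=\E\,W(\tau\one+\sigma\xi)\le\sup Pg \,.
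  \]
  The inequality holds for fixed $\tau,\sigma$ and $W=g_z$, and passes
  to $\mathcal K$ by dominated convergence.  The middle term does not
  depend on $\lambda$.  It equals $M_\nu(g)$ for every probability
  $\nu$, since $M_\nu=2M_{(\lambda+\nu)/2}-M_\lambda$.  Applying the
  inequality to $\pm g$ shows that this common value is a linear
  function of $Pg$.  The Hahn--Banach theorem extends it to $\mm$.
\end{proof}

Gradients of Lipschitz functions are not tame in general.  To deal
with them we use the following result.

\begin{thmgap}
  Let $K=SO(p)$ with $p\ge5$, and let $\gamma>0$.  There are
  $k_1,\dots,k_n\in K$, not necessarily distinct, such that
  $\bigl\|\frac1n\sum_i\pi(k_i)-\int_K\pi(k)\,dk\bigr\|\le\gamma$ for
  every continuous unitary representation $\pi$ of $K$.
\end{thmgap}
\begin{proof}
  By \cite{margulis,sullivan}, $K$ has a dense finitely generated
  subgroup with property~(T).  Take a high power of the lazy simple
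  random walk on it.
\end{proof}

Let $K$ act linearly and orthogonally on a Euclidean space $V$.  For a
Borel set $X\subset V$, let $\size X$ be the supremum over $x\in V$ of
the Haar measure of $\{k:kx\in X\}$.

The next proposition says that an invariant functional on Lipschitz
functions cannot concentrate on a set of small size.  We will cut a
function into pieces and rotate them apart.  Measurable cuts would
destroy the Lipschitz property, so the cuts must be compatible at all
scales.  We achieve this by reserving room in advance for points that
could later be blocked, an idea borrowed from the nonblocking networks
of \cite{ffp}.

\begin{prop}[Ruziewicz Property for Lipschitz Functions]\label{p:spread}
  Let $K=SO(p)$, $p\ge5$.  Let $\cB$ be a $K$-invariant linear
  functional on the Lipschitz functions on $V$, with
  $|\cB(\Phi)|\le\Lip\Phi$.  There is a constant $C$, depending only on
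  $\dim V$, such that for $0<\delta<1$,
  \[
    \Lip\Phi\le1 \ \text{ and }\ \size\{\Phi\ne0\}\le\delta^2/32
    \quad\Longrightarrow\quad |\cB(\Phi)|\le C\delta \,.
  \]
\end{prop}
\begin{proof}
  Take $k_1,\dots,k_n$ for $\gamma=\delta/4$.  The constants $C$ below
  do not depend on $n$.  For $X\subset V$ define
  \[
    \begin{aligned}
      HX&=\{y: k_i^{-1}y\in X\text{ for more than $\delta n$ indices }i\}\,,\\
      JX&=\{x: k_ix\in HX\text{ for more than $n/4$ indices }i\}\,.
    \end{aligned}
  \]
  Suppose that $X$ has measure $w\le\gamma^2$ on some orbit.  On that
  orbit, $\frac1n\sum_i1_X\circ k_i^{-1}$ has squared $L^2$ norm at
  most $w^2+\gamma^2w$.  So $HX$ has measure at most
  $2\gamma^2w/\delta^2=w/8$.  By Markov's inequality,
  \begin{equation}\label{e:half}
    \size JX\le\tfrac12\size X \qquad\text{if }\size X\le\gamma^2 \,.
  \end{equation}

  \emph{Step 1: reserving room.}  For a function $r\ge0$, let $Hr(y)$
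  be the $(\lfloor\delta n\rfloor+1)$-th largest of the numbers
  $r(k_i^{-1}y)$.  Let $Jr(x)$ be the $(\lfloor n/4\rfloor+1)$-th
  largest of the numbers $Hr(k_ix)$.  Both operations are monotone and
  preserve $1$-Lipschitz functions, and $\{Jr>s\}=J\{r>s\}$.

  Put $r_0=|\Phi|$ and $r_{j+1}=\max(r_0,Jr_j)$.  These functions
  increase.  By (\ref{e:half}) and induction,
  $\size\{r_j>0\}\le\gamma^2$.  In particular $r_j(0)=0$, so the limit
  $r$ is finite and $1$-Lipschitz.  It satisfies
  \[
    r\ge|\Phi| \,,\qquad r\ge Jr \,,\qquad \size\{r>0\}\le\gamma^2 \,.
  \]

  \emph{Step 2: one scale.}  For $s\in2^{\mathbb Z}$ let
  $X_s=\{r>s/2\}$.  Then $X_s\supset JX_s\supset J^2X_s\supset\cdots$,
  and by (\ref{e:half}) the intersection is a null set.  For
  $x\in J^jX_s\setminus J^{j+1}X_s$, call the index $i$ \emph{good} if
  \[
    Hr(k_ix)\le r(x) \qquad\text{and}\qquad k_ix\notin HJ^jX_s \,.
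  \]
  Each condition fails for at most $n/4$ indices.  Let $a_{s,i}(x)$ be
  the reciprocal of the number of good indices if $i$ is good, and
  zero in all other cases.  Then $0\le a_{s,i}\le2/n$, and
  $\sum_ia_{s,i}=1$ almost everywhere on $X_s$.  Moreover,
  \begin{equation}\label{e:load}
    \sum_ia_{s,i}(k_i^{-1}y)\le2\delta \qquad\text{for every }y \,.
  \end{equation}
  To see this, take the least $j$ that occurs among the points
  $k_i^{-1}y$ giving nonzero terms.  All these points lie in $J^jX_s$,
  while $y\notin HJ^jX_s$.  So there are at most $\delta n$ such
  terms.

  \emph{Step 3: Lipschitz pieces.}  Let $\kappa_s$ be the dilate by
  $s$ of a fixed smooth radial probability density supported in the
  ball of radius $1/4$.  Let $\psi\ge0$ be Lipschitz and supported in
  $[1,4]$, with $\sum_s\psi(v/s)=1$ for $v>0$.  Define
  \[
    \Phi_{s,i}=\Phi\cdot\psi(r/s)\cdot(a_{s,i}*\kappa_s) \,,\qquad
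    \Phi_i=\sum_s\Phi_{s,i} \,.
  \]
  If $r(x)\ge s$, the ball of radius $s/4$ about $x$ lies in $X_s$.
  Hence $\sum_i\Phi_i=\Phi$.  Since $r$ and $Hr$ are $1$-Lipschitz, on
  the support of $\Phi_{s,i}$ we have
  \begin{equation}\label{e:supp}
    s\le r(x)\le4s \,,\qquad Hr(k_ix)\le r(x)+s/2\le5s \,.
  \end{equation}
  The function $\Phi\,\psi(r/s)$ is bounded by $4s$ and is
  $C$-Lipschitz, so $|\nabla\Phi_{s,i}|\le C/n$.  The series for
  $\Phi_i$ converges locally uniformly, and at most three of the
  supports contain any given point.  So $\Phi_i$ is Lipschitz and can
  be differentiated term by term.  Radial convolutions commute with
  $K$, so (\ref{e:load}), convolved with
  $\kappa_s+s|\nabla\kappa_s|$, gives
  \begin{equation}\label{e:scale}
    \sum_i|\nabla\Phi_{s,i}|(k_i^{-1}y)\le C\delta
    \qquad\text{for each }s \,.
  \end{equation}

  \emph{Step 4: all scales together.}  Let
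  $\Psi=\sum_i\Phi_i\circ k_i^{-1}$.  This is a finite sum, so
  $\cB(\Psi)=\cB(\Phi)$.  We bound $\nabla\Psi(y)$, writing $b=Hr(y)$.
  By (\ref{e:supp}), scales $s<b/5$ contribute nothing.  There are at
  most three scales with $b/5\le s\le b$, and (\ref{e:scale}) applies
  to each.  A term with $s>b$ contributes only if $r(k_i^{-1}y)>b$.
  By the definition of $Hr$, this holds for at most $\delta n$
  indices, and each contributes at most $3C/n$ over all scales.
  Therefore $\Lip\Psi\le C\delta$.
\end{proof}

We now make a rotation group act on the features.  This is the only
place in the derivation of the formula for $A$ where subdivision is
used.  Fix a set $S$ and a space $E$ with basis $\mu_1,\dots,\mu_m$.
Enlarge $E$, if necessary, so that $m\ge3$ and $\one\ne0$ in $E^*$.
Let $dw$ be the uniform probability on the unit sphere
$\Sigma\subset\R^{m+2}$.  On
$\Omega'=\Omega\sqcup(\Omega\times\Sigma)$ introduce the coordinates
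\[
  y_j=x\bigl(\tfrac12\mu_j\oplus\tfrac12\mu_j\otimes dw\bigr) \,,\qquad
  Z_{jl}=x\bigl(0\oplus\tfrac12\mu_j\otimes w_l\,dw\bigr) \,.
\]
These measures are linearly independent, so $(y,Z)$ ranges over
$V=\R^m\times\R^{m\times(m+2)}$.  The constant input is $(\one,0)$.
Regard $S$ as a subset of the first part of $\Omega'$.  For Lipschitz
$\Phi$ on $V$ put
\begin{equation}\label{e:B}
  \cB(\Phi)=2A\Phi(S)=\sum_jM_{\mu_j|_S}(\partial_{y_j}\Phi) \,.
\end{equation}
Rotations of $\Sigma$ are relabelings that fix $S$.  Thus $\cB$ is
invariant under $Z\mapsto Zk$ for $k\in K=SO(m+2)$, and
Proposition~\ref{p:spread} applies to a constant multiple of it.

For $u\in\Sigma$, the measure defining $(y+Zu)_j$ is
$\tfrac12\mu_j\oplus\tfrac12\mu_j\otimes(1+u\cdot w)\,dw$, a
subdivision of $\mu_j$.  Apply Symmetry to the projections
$\Omega'\to\Omega\sqcup\Omega\to\Omega$ and to the exchange of the two
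copies of $\Omega$.  For every model $F$ on $E^*$ this gives
\begin{equation}\label{e:lift}
  AF(S)=\cB\bigl(F(y+Zu)\bigr) \,.
\end{equation}

By Archimedes' theorem, $dw$ projects to the uniform distribution on
the unit ball of any $m$-dimensional subspace.  So if $Z$ has rank $m$
and $k$ is uniform in $K$, then $y+Zku$ is uniform on a solid
ellipsoid $\mathcal E(y,Z)\subset\R^m$.

Call a ball \emph{central} if its center is on the line $\R\one$.
Write $[g]$ for the supremum of the averages of $|g|$ over central
balls.

\begin{lem}\label{l:small}
  Let $F_n$ be uniformly Lipschitz models on a fixed space $E^*$ as
  above.  If $[\nabla F_n]\to0$, then $AF_n(S)\to0$.
\end{lem}
\begin{proof}
  Assume $\Lip F_n\le1$ and fix $0<\delta<1$.  We start with a
  Lipschitz truncation, as in \cite{af}.  Put
  \[
    G_n(y)=\inf_{y'}\bigl(F_n(y')+\delta|y-y'|\bigr) \,,\qquad
    X_n=\{G_n<F_n\} \,.
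  \]
  If $y\in X_n$, then $F_n(y)-F_n(y')>\delta r$ for some $y'$, with
  $r=|y-y'|$.  Then $F_n(y+v)-F_n(y'+v)\ge\delta r/2$ for
  $|v|\le\delta r/4$.  Integrating along these segments shows that the
  average of $|\nabla F_n|$ on $B(y,2r)$ is at least a constant
  $c_\delta>0$.

  Let $B$ be a central ball containing $y$.  Once $[\nabla F_n]$ is
  small, $r$ must be less than the radius of $B$, since otherwise
  $B(y,2r)$ lies in a central ball of radius $3r$.  Thus
  $B(y,2r)\subset3B$.  The Hardy--Littlewood inequality gives
  $|X_n\cap B|\le C_\delta\int_{3B}|\nabla F_n|$, so
  $[1_{X_n}]\to0$.

  In particular, for large $n$ the function $G_n$ is finite and
  $\delta$-Lipschitz, and $|AG_n(S)|\le C\delta$ by (\ref{e:mean}).
  The remainder $h_n=F_n-G_n$ is $2$-Lipschitz and vanishes outside
  $X_n$.  Since $X_n$ contains $B(y,|h_n(y)|/2)$, there are
  $\eta_n\to0$ with
  $|h_n(y)|\le\eta_n\operatorname{dist}(y,\R\one)$.  It remains to
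  prove that $Ah_n(S)\to0$.

  Put $\Phi_n=h_n(y+Zu)$.  Let $\Delta(y,Z)$ be the distance to the
  line $\R(\one,0)$ in $V$, so that $|\Phi_n|\le2\eta_n\Delta$.  Let
  $s(Z)$ be the $m$-th singular value of $Z$.  For $c>0$ define
  \[
    \chi=\min\Bigl(1,\ \Bigl(\frac{s(Z)}{c\Delta}-1\Bigr)_+\Bigr) \,.
  \]
  This function is invariant under $K$ and under $\HH$, and
  $|\nabla\chi|\le C/(c\Delta)$.  So for fixed $c$ the functions
  $\chi\Phi_n$ are uniformly Lipschitz.  Where $\chi\ne0$, the
  ellipsoid $\mathcal E(y,Z)$ contains a ball of radius $c\Delta$ and
  lies in a central ball of radius $2\Delta$.  Hence
  \[
    \size\{\chi\Phi_n\ne0\}\le(2/c)^m\,[1_{X_n}]\to0 \,,
  \]
  and $\cB(\chi\Phi_n)\to0$ by Proposition~\ref{p:spread}.

  The gradient of $(1-\chi)\Phi_n$ is at most
  $C(1-\chi)+C\eta_n/c$.  Since $\chi$ is tame, (\ref{e:B}),
  (\ref{e:lift}) and Proposition~\ref{p:tame} give
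  \[
    \limsup_n|Ah_n(S)|\le C\,\E\bigl[1-\chi(\xi)\bigr] \,,
  \]
  with $C$ independent of $c$.  The right side tends to zero with $c$,
  because $\xi$ has a density on $V$.
\end{proof}

\begin{prop}\label{p:all}
  For every model $F$ and every set $S$, $AF(S)=\mm(PD_SF)$.
\end{prop}
\begin{proof}
  Let $\Phi=F(y+Zu)$, and let $\bar\Phi$ be its average over $K$.  Let
  $T$ be the average over the finitely many rotations given by the
  Margulis--Sullivan theorem for $\gamma=1/2$.  The functions
  $T^n\Phi-\bar\Phi$ are uniformly Lipschitz.  Every central ball $B$
  in $V$ is $K$-invariant, and $K$ acts unitarily on the square
  integrable vector fields on $B$.  Therefore
  \[
    \|\nabla(T^n\Phi-\bar\Phi)\|_{L^2(B)}
    \le2^{-n}\|\nabla\Phi\|_{L^2(B)} \,.
  \]
  Lemma~\ref{l:small}, with $V$ in place of $E^*$, gives
  $\cB(T^n\Phi-\bar\Phi)\to0$.  But $\cB(T^n\Phi)=\cB(\Phi)=AF(S)$, so
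  $AF(S)=\cB(\bar\Phi)$.

  Now $\partial_{y_j}\bar\Phi$ is the average of $\partial_jF$ over
  $\mathcal E(y,Z)$.  Its rescalings are the averages of the uniformly
  bounded functions $(\partial_jF)_z$ over the same ellipsoids.  They
  are equicontinuous where $Z$ has rank $m$, so
  $\partial_{y_j}\bar\Phi$ is tame.

  Subdivision preserves the norm and mass of each member of $E$.  So,
  for each $u\in\Sigma$, the map $(y,Z)\mapsto y+Zu$ carries the
  Cauchy noise to the Cauchy noise, and $(\one,0)$ to $\one$.  Hence
  $P\partial_{y_j}\bar\Phi=P\partial_jF$.  By (\ref{e:B}) and
  Proposition~\ref{p:tame},
  \[
    AF(S)=\sum_j\mu_j(S)\,\mm(P\partial_jF)=\mm(PD_SF) \,. \qedhere
  \]
\end{proof}

The method has been reduced to a single functional on a half-plane.
Completeness forces this functional to come from almost horizontal
curves.

\begin{prop}\label{p:prof}
  If $h$ is bounded and uniformly continuous on $\HH$, then for every
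  $\eta>0$,
  \[
    \mm(h)\le\sup_{\Var e\le\eta}\int_0^1h(t,e(t))\,dt \,.
  \]
\end{prop}
\begin{proof}
  Let $b=\sup|h|$ and $R>2b/\eta$.  For $0<t\le1$ and
  $\varepsilon\ge0$, let $G(t,\varepsilon)$ be the supremum of
  \[
    \int_0^th(s,e(s))\,ds
    -R\bigl(e_1+|e_2-e_1|+\dots+|\varepsilon-e_k|\bigr)
  \]
  over positive step functions $e$ on $(0,t)$, with successive values
  $e_1,\dots,e_k$.  Put $G(0,\varepsilon)=-R\varepsilon$.  Extend $G$
  to $t\notin[0,1]$ with slope $b$ in $t$.

  The function $G$ is $R$-Lipschitz in $\varepsilon$.  By extending a
  step function with the value $\varepsilon$, and by restricting one,
  we see that for $t<t'$ and $\varepsilon>0$,
  \begin{equation}\label{e:dp}
    \int_t^{t'}h(s,\varepsilon)\,ds
    \le G(t',\varepsilon)-G(t,\varepsilon)\le b(t'-t) \,.
  \end{equation}
  So $G$ is Lipschitz on the closed half-plane, for the Euclidean
  metric.

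  Take $4n-1$ mutually singular probabilities $\nu_j$.  Let $z_n(x)$
  consist of the median and half the interquartile range of the
  numbers $x(\nu_j)$.  The map $z_n$ is Lipschitz and commutes with
  the action of $\HH$.  The Cauchy quartiles are $\pm1$, so
  $z_n(\xi)\to(0,1)$ in probability.  Hence $P(h\circ z_n)\to h$
  uniformly.

  By (\ref{e:dp}), the model $F_n=G\circ z_n$ satisfies
  $D_\Omega F_n\ge h\circ z_n$ almost everywhere.  Completeness and
  Proposition~\ref{p:all} give
  \[
    G(1,0)=F_n(\one)-F_n(0)\ge\mm\bigl(P(h\circ z_n)\bigr)
    \longrightarrow\mm(h) \,.
  \]
  In the supremum defining $G(1,0)$, profiles with $\Var e>\eta$ give
  less than $-b$.  The others give at most their integral, and the
  result follows.
\end{proof}

We can now state the classification.  Methods are given the topology
of pointwise convergence in $(F,S)$.

\begin{thm}\label{t:main}
  For a method $A$ the following statements are equivalent:
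  \begin{itemize}
  \item[(1)] $A$ satisfies Linearity, Completeness, Positivity and
    Symmetry.
  \item[(2)] For every $\eta>0$, $A$ is in the closed convex hull of
    $\{A^e:\Var e\le\eta\}$.
  \end{itemize}
  Such methods exist.  For each model $F$ and set $S$, their values
  $AF(S)$ fill exactly the interval
  \begin{equation}\label{e:range}
    \Bigl[\ \liminf_{\Var e\to0}A^eF(S)\,,\
    \limsup_{\Var e\to0}A^eF(S)\ \Bigr] \,.
  \end{equation}
\end{thm}
\begin{proof}
  Proof of (1) $\Rightarrow$ (2).  If (2) fails for some $\eta$, the
  separation theorem gives finitely many $F_k,S_k$ with
  \[
    \sum_kAF_k(S_k)>\sup_{\Var e\le\eta}\sum_kA^eF_k(S_k) \,.
  \]
  This contradicts Propositions~\ref{p:all} and~\ref{p:prof}, applied
  to $h=\sum_kPD_{S_k}F_k$.

  Proof of (2) $\Rightarrow$ (1).  Every $A^e$ is linear and positive.
  It is symmetric, because the map
  $a\lambda\mapsto(a\circ\theta)\lambda'$ preserves norms and masses.
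  These properties pass to convex combinations and limits.  If $e=e_i$
  on $(t_{i-1},t_i)$, then by Fubini's theorem
  \[
    A^eF(\Omega)=\E\sum_i
    \bigl(F(t_i\one+e_i\xi)-F(t_{i-1}\one+e_i\xi)\bigr) \,.
  \]
  This differs from $F(\one)-F(0)$ by at most
  $\Lip F\cdot\E\min(|\xi|\Var e,\,2|\one|)$, which tends to zero with
  $\Var e$.  So $A$ is complete.

  Finally, $|A^eF(S)|\le\|D_SF\|_\infty$.  By Tychonoff's theorem,
  every sequence $A^{e_n}$ with $\Var e_n\to0$ has a cluster point,
  and it satisfies (2).  This gives both endpoints of (\ref{e:range}),
  and convexity gives the points between.  By (2) no other value is
  possible.
\end{proof}

\begin{cor}\label{c:ig}
  Let $A$ be admissible.  If $F$ is differentiable at $t\one$ for
  almost every $t\in[0,1]$, then $AF=\mathrm{IG}\,F$.  More generally,
  suppose that for almost every $t$ the one-sided derivative $F'_t(u)$
  of $F$ at $t\one$ exists in every direction $u$.  Then $AF$ is given
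  by Mertens's formula
  \[
    AF(S)=\int_0^1\E\,D_SF'_t(\xi)\,dt \,.
  \]
\end{cor}
\begin{proof}
  As $\varepsilon\to0$, the uniformly Lipschitz functions
  $(F(t\one+\varepsilon u)-F(t\one))/\varepsilon$ converge locally
  uniformly to $F'_t(u)$.  Their gradients therefore converge weak* in
  $L^\infty$.  Testing against the density of $\xi$ gives
  $PD_SF(t,\varepsilon)\to\E\,D_SF'_t(\xi)$.  Since
  $\sup e\le\Var e$, dominated convergence reduces (\ref{e:range}) to
  the stated point.  If $F$ is differentiable at $t\one$, then $F'_t$
  is linear and the integrand is $D_SF(t\one)$.
\end{proof}

The second statement covers every Lipschitz network built from smooth
layers, ReLU and max pooling, even if the line runs along a kink.  For
other models the interval (\ref{e:range}) can be nontrivial.  The next
example shows this, and shows that constant profiles would not suffice
in Theorem~\ref{t:main}.

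\begin{example}
  Let $\nu_1,\nu_2$ be probabilities carried by $S$ and $S^c$, and
  write $x_j=x(\nu_j)$.  Let $F=\cos(2\pi x_1)\,h(x_1-x_2)$, where
  $h(y)=y\sin\log|y|$ for $0<|y|\le1$ and $h=0$ otherwise.  A standard
  Cauchy variable $X$ has $\E|X|^i=1/\cosh(\pi/2)$.  So, uniformly in
  $t$ as $\varepsilon\to0$,
  \[
    PD_SF(t,\varepsilon)
    =c\cos(2\pi t)\sin\bigl(\log2\varepsilon+\tfrac\pi4\bigr)+o(1) \,,
    \qquad c=\frac{\sqrt2}{\cosh(\pi/2)} \,.
  \]
  Constant profiles give the limit $0$.  Profiles with three steps can
  follow the sign of the cosine, so the admissible attributions fill
  $[-2c/\pi,2c/\pi]$.
\end{example}

We finish by showing that Corollary~\ref{c:ig} needs both the
continuum and the subdivisions.  In both counterexamples we multiply
the Cauchy density by a Riesz product, which favors a rapidly
oscillating set.

\begin{lem}\label{l:tilt}
  Let $Q$ be a finite set of pairwise nonproportional irreducible real
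  polynomials on $\R^n$, all homogeneous of the same degree.  Put
  \[
    \omega_Q=\prod_{q\in Q}\Bigl(1-\cos\frac1q\Bigr) \,.
  \]
  Let $L$ be a linear map on $\R^n$, and let $Q'$ consist of the
  members of $Q$ that factor through $L$.  If the random vector $\xi$
  has a density, then
  $\E[\omega_Q(\varepsilon\xi)\mid L\xi]-\omega_{Q'}(\varepsilon\xi)\to0$
  in $L^1$ as $\varepsilon\to0$.  In particular
  $\E\,\omega_Q(\varepsilon\xi)\to1$.
\end{lem}
\begin{proof}
  The function $\omega_{Q\setminus Q'}-1$ is a linear combination of
  terms $e^{iR}$, where $R=\sum_{q\notin Q'}n_q/q$ and the integers
  $n_q$ are not all zero.  Choose $q_0$ with $n_{q_0}\ne0$, and
  $v\in\ker L$ with $\partial_vq_0\ne0$.  The polynomial $q_0$ divides
  neither $\partial_vq_0$ nor any other $q$.  So the rational function
  $\partial_vR=-\sum n_q\,\partial_vq/q^2$ is not zero.

  Hence the conditional law of $R(\xi)$ given $L\xi$ almost surely has
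  a density.  Since $R$ is homogeneous of negative degree, the
  Riemann--Lebesgue lemma gives
  $\E[e^{iR(\varepsilon\xi)}\mid L\xi]\to0$ almost surely.  The factor
  $\omega_{Q'}(\varepsilon\xi)$ is a uniformly bounded function of
  $L\xi$, so dominated convergence finishes the proof.  The last claim
  is the case $L=0$.
\end{proof}

Suppose also that every $q\in Q$ is invariant under translation by
$\one$.  Take limits as $\varepsilon\to0$ along a fixed ultrafilter,
and define
\begin{equation}\label{e:tilt}
  A_QF(S)=\lim_\varepsilon\int_0^1
  \E\bigl[D_SF(t\one+\varepsilon\xi)\,\omega_Q(\varepsilon\xi)\bigr]\,dt\,.
\end{equation}
This is linear and positive.  It is complete, because for the set of
all features the integral equals
$\E[(F(\one+\varepsilon\xi)-F(\varepsilon\xi))\,\omega_Q(\varepsilon\xi)]$.
To make it symmetric we need finite sets $Q$ that fit together.  In
the first counterexample they come from number theory.

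\begin{thmunit}
  If $\Gamma$ is a finitely generated multiplicative group of positive
  reals, then for each $k$ the equation $w_1+\dots+w_k=1$ has finitely
  many solutions in $\Gamma^k$.
\end{thmunit}
\begin{proof}
  This is a special case of \cite{ess}, since a sum of positive terms
  has no vanishing subsum.
\end{proof}

\begin{counterex}[Finitely many features]\label{x:finite}
  With finitely many features, a method assigns a vector $Af\in\R^n$
  to each Lipschitz $f$ on $\R^n$, for every $n$.  Symmetry reads
  \begin{equation}\label{e:merge}
    A(f\circ L)=L^{\mathsf T}Af
  \end{equation}
  for every $m\times n$ matrix $L$ whose rows are probability vectors
  with disjoint supports.  This includes permuting features, splitting
  them in any proportions, and adding unused ones.  We construct a
  linear, complete, positive method satisfying (\ref{e:merge}) for
  which
  \[
    f(x_1,x_2)=(x_1-x_2)^2\sin\frac1{x_1-x_2}
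    \qquad\text{has}\qquad Af=\Bigl(\frac12,-\frac12\Bigr) \,.
  \]
  This $f$, extended by zero on the diagonal, is Lipschitz and
  differentiable everywhere, and IG gives $(0,0)$.

  Fix $\Gamma$ as above.  Consider the vectors $v\in\R^n$ with entries
  in $\pm\Gamma\cup\{0\}$ whose positive entries add up to $1$ and
  whose negative entries add up to $-1$.  Let $Q_n$ consist of the
  forms $v\cdot x$, one for each pair $\pm v$.  It is finite by the
  unit equation theorem.  Use (\ref{e:tilt}) with $Q=Q_n$ and
  independent standard Cauchy variables $\xi_1,\dots,\xi_n$.

  Suppose that the nonzero entries of $L$ lie in $\Gamma$.  The
  members of $Q_n$ that factor through $L$ are then, up to sign,
  exactly the $q\circ L$ with $q\in Q_m$.  Also $L\one=\one$, and
  $L\xi$ has independent standard Cauchy coordinates.  So
  Lemma~\ref{l:tilt} gives (\ref{e:merge}) for this $L$.  The groups
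  $\Gamma$ are directed by inclusion.  A cluster point of the
  resulting net of methods satisfies (\ref{e:merge}) for every $L$.

  For every $\Gamma$ we have $Q_2=\{x_1-x_2\}$.  With
  $y=\varepsilon(\xi_1-\xi_2)$, the first coordinate of $Af$ is
  therefore
  \[
    \lim_{\varepsilon\to0}\E\Bigl[\Bigl(2y\sin\frac1y-\cos\frac1y\Bigr)
    \Bigl(1-\cos\frac1y\Bigr)\Bigr]=\frac12 \,.
  \]
\end{counterex}

\begin{counterex}[No subdivision]\label{x:rigid}
  We construct a linear, complete, positive method on all models that
  is symmetric for bijective $\theta$, but differs from IG on an
  everywhere differentiable model.

  Number the vertices of the infinite binary tree $1,2,3,\dots$ so
  that $n$ has children $2n$ and $2n+1$.  Send each branch to the sum
  of $2^{-n^2}$ over the vertices $n$ where it turns right.  Let
  $X\subset[0,1]$ be the image, and $\lambda$ the law of the image of
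  a uniform random branch.  Branches that separate at $n$ have images
  at distance between $2^{-n^2-1}$ and $2^{-n^2+1}$, and the branches
  through $n$ have measure at most $2/n$.  So, for every fixed $C$,
  \begin{equation}\label{e:wild}
    \lambda\{s\in X:\ \tau/C\le|s-s'|\le C\tau\text{ for some }s'\in X\}
    \to0 \quad\text{as }\tau\to0 \,.
  \end{equation}
  By Lyapunov's convexity theorem there is a measure $\nu_1$ with
  $|\nu_1|=\lambda$ such that both $\nu_1$ and $\nu_2(ds)=s\,\nu_1(ds)$
  have mass zero.  Call the image of the pair $(\nu_1,\nu_2)$ under a
  relabeling a \emph{copy}.

  We claim that a finite-dimensional $E\subset\NA$ contains only
  finitely many copies.  Represent $E$ by bounded densities with
  respect to a probability $\Lambda$.  A copy has the form
  $(\rho,\varphi\rho)$, where the Borel bijection $\varphi$ carries
  $\rho\Lambda$ to $\nu_1$.  If the claim fails, there is a uniformly
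  convergent sequence of distinct copies $(\rho_k,\varphi_k\rho_k)$.
  Let $\rho=\lim\rho_k$, so that $\int|\rho|\,d\Lambda=1$.  Choose
  $c>0$ so small that any member of $E$ vanishing on $B=\{|\rho|>c\}$
  vanishes on $\{\rho\ne0\}$.  For large $k$ we have $|\rho_k|>c/2$ on
  $B$, so $\varphi_k\in X$ almost everywhere on $B$.

  The functions $d_k=\rho_k\rho_{k+1}(\varphi_k-\varphi_{k+1})$ on $B$
  lie in a fixed finite-dimensional space, and
  $\tau_k=\|d_k\|_\infty\to0$.  Suppose that $\tau_k\ne0$ infinitely
  often.  Then a subsequence of $d_k/\tau_k$ has a nonzero uniform
  limit.  Along it, $|\varphi_k-\varphi_{k+1}|$ is comparable to
  $\tau_k$ on a fixed set $B'\subset B$ of positive measure.  Since
  $\lambda(\varphi_kB')\ge c\Lambda(B')/2$, this contradicts
  (\ref{e:wild}).

  So for large $k$ we have $\varphi_k=\varphi_{k+1}$ on $B$, and
  therefore $\rho_k=\rho_{k+1}$ on $B$.  The two copies then agree on
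  $\{\rho\ne0\}$, where $\rho_k=\rho$.  As $\rho_k$ and $\rho$ both
  have norm one, the copies vanish elsewhere.  They are equal, which
  proves the claim.

  Let $Q_E$ be the finite set of forms $x(\nu_1')^2+x(\nu_2')^2$ given
  by the copies in $E$.  They are irreducible and invariant under
  translation by $\one$.  Proportional ones are equal.  Indeed, their
  pairs differ by a scalar multiple of an orthogonal matrix, while
  $\int_0^{2\pi}\|\nu_1'\cos a+\nu_2'\sin a\|\,da$ is the same for all
  copies.  A form factors through the dual of a subspace of $E$
  exactly when its copy lies in that subspace.  By Lemma~\ref{l:tilt},
  $AF=A_{Q_E}F$ does not depend on the space $E$ used to represent
  $F$.  This defines a method, and it is invariant under relabeling.

  Now let $y_j=x(\nu_j)$, $q=y_1^2+y_2^2$ and $F=y_1q\sin(1/q)$.  This
  model is Lipschitz and differentiable everywhere, and
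  $\mathrm{IG}\,F=0$.  Near the line,
  \[
    DF=-2\cos(1/q)\,\frac{y_1(y_1\nu_1+y_2\nu_2)}{q}+O(q) \,.
  \]
  Expand $\cos(1/q)\,\omega_{Q_E}$ as in Lemma~\ref{l:tilt}.  The
  constant term is $-1/2$, and the others vanish in the limit by the
  Riemann--Lebesgue lemma.  With $\xi_j=\xi(\nu_j)$ we get
  \[
    AF=\E\Bigl[\frac{\xi_1^2}{\xi_1^2+\xi_2^2}\Bigr]\nu_1
    +\E\Bigl[\frac{\xi_1\xi_2}{\xi_1^2+\xi_2^2}\Bigr]\nu_2\ne0 \,.
  \]
\end{counterex}

\section{Conclusions}

On a continuum of features, Linearity, Completeness, Positivity and
Symmetry force Integrated Gradients for every Lipschitz model that is
differentiable almost everywhere on the straight line.  Thus the
hypotheses under which \cite{ll} proves completeness also suffice for
uniqueness.  For the other Lipschitz models, the only freedom lies in
how the size of a Cauchy perturbation tends to zero, and
(\ref{e:range}) measures its effect exactly.

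The theorem concerns methods defined on all Lipschitz models, and its
Symmetry axiom includes subdivision, so it is stronger than the axiom
of \cite{as}.  The counterexamples show that the conclusion is false
for methods defined only for finitely many features, and false for the
weaker axiom.  We have not treated the games of bounded variation in
\cite{neyman} that are not Lipschitz.

\begin{thebibliography}{99}

\bibitem{af} E. Acerbi, N. Fusco (1984). Semicontinuity problems in
  the calculus of variations. Arch. Rational Mech. Anal. 86, 125--145.

\bibitem{as} R. J. Aumann, L. S. Shapley (1974). Values of Non-Atomic
  Games. Princeton University Press.

\bibitem{bh} L. J. Billera, D. C. Heath (1982). Allocation of shared
  costs: a set of axioms yielding a unique procedure. Math. Oper.
  Res. 7, 32--39.

\bibitem{edhan1} O. Edhan (2012). Values of nondifferentiable vector
  measure games. Discussion Paper 602, Center for the Study of
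  Rationality, Hebrew University.

\bibitem{edhan2} O. Edhan (2012). Payoffs in nondifferentiable
  perfectly competitive TU economies. Discussion Paper 629, Center for
  the Study of Rationality, Hebrew University.

\bibitem{ess} J.-H. Evertse, H. P. Schlickewei, W. M. Schmidt (2002).
  Linear equations in variables which lie in a multiplicative group.
  Ann. of Math. 155, 807--836.

\bibitem{ffp} P. Feldman, J. Friedman, N. Pippenger (1988). Wide-sense
  nonblocking networks. SIAM J. Discrete Math. 1, 158--173.

\bibitem{gmp} \L. Grabowski, A. M\'ath\'e, O. Pikhurko (2016).
  Measurable equidecompositions for group actions with an expansion
  property. arXiv preprint {\tt arXiv:1601.02958}

\bibitem{haim1} O. Haimanko (2001). Cost sharing: the
  nondifferentiable case. J. Math. Econom. 35, 445--462.

\bibitem{haim2} O. Haimanko (2002). Payoffs in nondifferentiable
  perfectly competitive TU economies. J. Econom. Theory 106, 17--39.

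\bibitem{kechris} A. S. Kechris (1995). Classical Descriptive Set
  Theory. Springer.

\bibitem{ll} M. Lerma, M. Lucas (2021). Symmetry-preserving paths in
  Integrated Gradients. arXiv preprint {\tt arXiv:2103.13533}

\bibitem{lr} D. Lundstrom, M. Razaviyayn (2023). Four axiomatic
  characterizations of the Integrated Gradients attribution method.
  arXiv preprint {\tt arXiv:2306.13753}

\bibitem{margulis} G. A. Margulis (1980). Some remarks on invariant
  means. Monatsh. Math. 90, 233--235.

\bibitem{mertens} J.-F. Mertens (1988). The Shapley value in the non
  differentiable case. Internat. J. Game Theory 17, 1--65.

\bibitem{mt} L. J. Mirman, Y. Tauman (1982). Demand compatible
  equitable cost sharing prices. Math. Oper. Res. 7, 40--56.

\bibitem{neyman} A. Neyman (2001). Values of non-atomic vector measure
  games. Israel J. Math. 124, 1--27.

\bibitem{st} G. Samorodnitsky, M. S. Taqqu (1994). Stable Non-Gaussian
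  Random Processes. Chapman \& Hall.

\bibitem{slutsky} K. Slutsky (2026). The Borel Ruziewicz problem.
  arXiv preprint {\tt arXiv:2611.24066}

\bibitem{sullivan} D. Sullivan (1981). For $n>3$ there is only one
  finitely additive rotationally invariant measure on the $n$-sphere
  defined on all Lebesgue measurable subsets. Bull. Amer. Math. Soc.
  4, 121--123.

\bibitem{sty} M. Sundararajan, A. Taly, Q. Yan (2017). Axiomatic
  attribution for deep networks. arXiv preprint {\tt arXiv:1703.01365}

\bibitem{young} H. P. Young (1985). Producer incentives in cost
  allocation. Econometrica 53, 757--765.

\end{thebibliography}
\end{document}
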